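\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\ah}{\overline{\alpha}}
\newcommand{\No}{\mathsf{N}}
\newcommand{\Ac}{\mathsf{A}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Rh}{\widehat{R}}

\title{\bfseries Generic Uniqueness in an Audit Game\\ with Two-Sided Reputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

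\begin{abstract}
A long-lived firm, which may be committed to compliance, faces a long-lived inspector, which may lack capacity. Audits are public, conduct and effort are hidden, and a finding ends the game. We assume that one-period deterrence requires high effort, that auditing a certain violator is worthwhile, and that the constrained audit rate is low. We also impose three explicit inequalities on the reliability of high effort. They hold at every discount factor if high effort yields a certain and accurate audit, and at any given discount factor they tolerate some noise. Under these conditions, all sequential equilibria give the same continuation payoffs and the same current behavior at every pair of beliefs outside a set of measure zero. No Markov restriction is imposed. Beliefs divide into three regions: violation with low effort, randomized violation, and a capacity trap with a monotone boundary. The proof rests on a pair of inequalities, one for each player, that compare any two equilibria. Some reliability is necessary. If a violation lowers the inspector's one-period payoff even under high effort, uniqueness fails on an open set of priors at every sufficiently small discount factor.
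\end{abstract}

\section{Introduction}\label{sec:intro}

A regulated firm and its inspector learn about each other from the same record. An audit without a finding suggests that the firm may be one that always obeys the rules. A period without an audit suggests that the inspector may be unable to enforce them. Each party acts with an eye on what the other will infer, and each inference depends on how the other party was expected to act. This paper asks whether the two reputations determine what happens in such a relationship.

We use the model of \citet{L26}. The firm is either committed to compliance or strategic. The inspector is either constrained to a low audit rate or functioning, in which case it chooses its effort. Lukyanov shows that sufficiently pessimistic beliefs about capacity, combined with enough doubt about the firm, force a \emph{capacity trap}: the strategic firm violates although the functioning inspector works as hard as it can. His argument is one of dominance, and it leaves play at other beliefs open. Those are the beliefs at which deterrence is possible. They are also the beliefs at which one would expect many equilibria, since two long-lived players can use the audit record to reward and punish each other.

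Our main result is that, under explicit conditions, beliefs determine both payoffs and behavior. Outside countably many values of each belief, every sequential equilibrium gives the same continuation payoffs, violation probability, and effort probability. Strategies may depend on entire public and private histories, so the Markov property at these beliefs is a conclusion. In particular, equilibrium payoffs are unique for almost every prior.

There are two groups of conditions. The first makes the interaction an inspection game. High effort deters in a single period and low effort does not, auditing a certain violator is worthwhile, and the constrained audit rate is below a threshold that exceeds the low-effort rate. The second consists of three inequalities requiring high effort to be reliable relative to the players' patience. If high effort produces a certain and accurate audit, they hold at every discount factor. In the calibration that Lukyanov uses for his patient-player theorem, where both implementation and detection are noisy, they hold at every discount factor up to $0.92$. For a fixed noisy technology they fail as the discount factor approaches one.

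The same conditions give a description of play throughout the belief space. Above an explicit cutoff for the firm's reputation, the inspector uses low effort and the strategic firm violates. Below the cutoff, a monotone boundary separates the capacity trap from a region in which the firm randomizes. Silence carries beliefs across that boundary, and a bounded number of clean audits carries them across the cutoff. The functioning inspector weakly gains from being thought constrained.

The difficulty is that each player's continuation value can jump as its reputation changes, and the position of the jump depends on the opponent's continuation value. We therefore compare two arbitrary equilibria that start from different beliefs. After a rescaling, a player with a better reputation is better off, up to a correction that is bounded by the difference in the opponent's reputation. The inequality for the firm orders violation rates, which yields the inequality for the inspector one period earlier. The inequality for the inspector in turn orders audit rates. To make this an induction in the infinite game, we must exclude histories at which the firm almost never violates, since play could cycle among them without moving its reputation. We do so by examining the last such history along a run of missed audits.

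Uniqueness is not a by-product of heavy discounting. Suppose that a violation lowers the inspector's one-period payoff even under high effort. Then, for every sufficiently small discount factor, we construct two equilibria with different initial behavior on an open set of priors. Among impatient players, apart from the case of equality, the sign of this one payoff difference decides whether equilibrium is generically unique.

\subsection*{Related literature}

From \citet{L26} we take the model, the factorization of beliefs, the deviation gains, the use of the audit floor to bound the firm's value, and the inspector's decision problem against a firm that always violates, including its cutoff. An earlier version of that paper states an existence result for stationary cutoff equilibria in a related sender--receiver game \citep{L25}. \citet{AL26} construct a stationary equilibrium when only the monitored party has a private type. In it, randomization by an indifferent monitor adjusts the agent's reward for passing an inspection, a device that we also use in Section~\ref{sec:multiple}. \citet{vS16} solves finite inspection games without reputational types.

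The familiar uniqueness results with reputation on both sides concern wars of attrition, in which a concession is observed and reveals the conceding player \citep{KW82,AG00}. \citet{AE13} obtain such a war of attrition as the frequent-play limit of a class of repeated games. With noisy monitoring, \citet{FS11} give conditions for a unique equilibrium when only one player is long lived, and \citet{EGMSW22} characterize the unique Markov equilibrium of a stopping game with one informed player. \citet{O14} treats two informed long-lived players under imperfect monitoring, but studies the eventual disappearance of their reputations. In general, commitment types need not remove multiplicity when both players are long lived \citep{CT97}. We know of no earlier uniqueness theorem, at a fixed discount factor and without a Markov restriction, for a non-zero-sum reputation game in which both players are long lived, privately informed, and imperfectly monitored.

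Two older ideas lie behind the proof. Induction outward from a terminal region of beliefs gives generic uniqueness in bargaining with one informed party \citep{FLT85,GSW86}. In zero-sum games with private information on both sides, the concave--convex value supplies monotonicity in both beliefs \citep{MZ71}. Here the second belief moves in both directions and there is no common value function. The two comparison inequalities take its place.

Section~\ref{sec:model} describes the game and Section~\ref{sec:beliefs} derives preliminary bounds. Section~\ref{sec:unique} proves the comparison and uniqueness theorems. Section~\ref{sec:regions} describes equilibrium play, Section~\ref{sec:multiple} constructs multiple equilibria, and Section~\ref{sec:scope} discusses consequences and limitations.

\section{Model}\label{sec:model}

The game is that of \citet{L26}. We also admit noiseless technologies and some overlap between the audit rates of the two inspector types.

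\subsection{Types, actions, and payoffs}

Periods are $t=0,1,\ldots$, and the common discount factor is $\delta\in(0,1)$. Types are independent, private, and permanent. The firm is committed with probability $\lambda_0\in(0,1)$, and then always complies. A strategic firm chooses in each period whether to comply or violate. The inspector is constrained with probability $\mu_0\in(0,1)$, and then audits with probability $q$ in each period. A functioning inspector chooses low or high effort, which produces an audit with probability $\al$ or $\ah$. The two players move simultaneously.

An audit detects a violation with probability $d\in(0,1]$ and never implicates a compliant firm. Every audit costs the inspector $c>0$. An undetected violation pays $g>0$ to the firm and $-\ell<0$ to the inspector. A detected violation pays $-f<0$ to the firm and $r\geq0$ to the inspector, and it ends the game. All other payoffs are zero. Players maximize expected discounted sums.

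\subsection{Information and equilibrium}

While the game continues, the public signal is either $\No$, no audit, or $\Ac$, a clean audit. A \emph{history} is a finite sequence of these signals. Each player also remembers its own type and actions and observes nothing else. We consider all sequential equilibria in behavioral strategies, with consistency required pointwise. An equilibrium exists, and every pointwise limit of equilibria of the finite truncations is an equilibrium; see \citet{FL83} and the proof of Proposition A.1 in \citet{L26}.

At a history, let $\lambda$ and $\mu$ be the posterior probabilities of the committed and constrained types. Let $\sigma$ be the strategic firm's violation probability and $x\in[\al,\ah]$ the functioning inspector's audit probability, both averaged over private histories. The unconditional probabilities are $a=(1-\lambda)\sigma$ and $p=\mu q+(1-\mu)x$.

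\subsection{Restrictions on the primitives}

Write $G=d(g+f)$ and $R=d(r+\ell)$. The one-period deterrence threshold is $p^*=g/G$. If the firm always violates and audits occur at a constant rate $\theta$, the firm and the inspector receive
\[
\Vb(\theta)=\frac{g-G\theta}{1-\delta+\delta d\theta},\qquad
w(\theta)=\frac{\theta(R-c)-\ell}{1-\delta+\delta d\theta}.
\]

\begin{assumption}\label{ass:base}
The primitives satisfy $0\leq\al<p^*<\ah\leq1$, $c<R$, and
\[
0<q\leq\pi\equiv\frac{g}{G+\delta d\Vb(\al)}.
\]
\end{assumption}

Since $g-\al\{G+\delta d\Vb(\al)\}=(1-\delta)\Vb(\al)>0$, we have $\al<\pi<p^*$. The restriction on $q$ is therefore weaker than the capacity separation $q<\al$ used by Lukyanov. The condition $c<R$ makes $w$ increasing. We maintain Assumption~\ref{ass:base} throughout.

\begin{assumption}\label{ass:rel}
With $\Gh=(1-\delta)G+\delta g$ and $\Rh=(1-\delta)R+\delta(\ell+dc)$,
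\begin{align}
\ah\Gh&>g,\label{eq:C1}\\
\ah\Rh&>\ell,\label{eq:C2}\\
R-c&>\delta w(\ah)+\frac{\delta(1-d)\ell}{1-\delta}.\label{eq:C3}
\end{align}
\end{assumption}

At $\delta=0$, these inequalities say that high effort deters, that an inspector using high effort gains from a violation, and that auditing a certain violator is worthwhile. The remaining terms ensure that continuation values cannot reverse the comparisons we need. If $\ah=d=1$, the inequalities reduce to
\[
(1-\delta)f>0,\qquad (1-\delta)r+\delta c>0,\qquad (1-\delta)(R-c)+\delta\ell>0,
\]
and hold for every $\delta$. Being strict, they hold for each $\delta$ when $\ah$ and $d$ are close enough to one. Assumption~\ref{ass:rel} is in force from Lemma~\ref{lem:insp} through Section~\ref{sec:regions}.

\section{Beliefs and continuation values}\label{sec:beliefs}

\subsection{Equilibrium in terms of odds}

If the current audit probability is $\theta$, the likelihoods of $\No$ and $\Ac$ are $1-\theta$ and $\theta(1-d\mathbf 1_{\{\text{violation}\}})$. Each is a firm term times an inspector term. Lemmas 3.1 and 3.2 of \citet{L26} draw two conclusions. A player's belief about its opponent's type and private history depends only on the public history, even after its own deviations. Consequently the continuation values $V$ of the strategic firm and $W$ of the functioning inspector depend only on the public history. The proofs use only the factorization and the fact that every history has positive probability. The committed and constrained types guarantee the latter, so both conclusions extend to our boundary cases.

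It is convenient to use odds and to scale each value by the opponent's odds:
\begin{gather*}
s=\frac{1-\lambda}{\lambda},\qquad n=\frac{1-\mu}{\mu},\qquad v=s\sigma,\qquad y=nx,\\
F=(1+n)V,\qquad U=(1+s)W.
\end{gather*}
Subscripts $\Ac$ and $\No$ refer to the two successors of a history.

\begin{definition}\label{def:sol}
A \emph{solution} assigns to every history numbers $s,n\geq0$, $v\in[0,s]$, $x\in[\al,\ah]$, $y=nx$, $F$, and $U$, with $F/(1+n)$ and $U/(1+s)$ bounded, such that
\begin{gather}
s_{\Ac}=s-dv,\qquad s_{\No}=s,\qquad n_{\Ac}=\frac yq,\qquad n_{\No}=\frac{n-y}{1-q},\label{eq:bayes}\\
F=\delta\{qF_{\Ac}+(1-q)F_{\No}\}+\max\{\Delta,0\},\qquad U=B_{\No}+x\Psi,\label{eq:values}
\end{gather}
where
\begin{align*}
\Delta&=g(1+n)-G(q+y)-\delta dqF_{\Ac}, & \Psi&=B_{\Ac}-B_{\No},\\
B_{\Ac}&=-c(1+s)+(R-\ell)v+\delta U_{\Ac}, & B_{\No}&=-\ell v+\delta U_{\No}.
\end{align*}
In addition, $v=s$ if $\Delta>0$, $v=0$ if $\Delta<0$, $x=\ah$ if $\Psi>0$, and $x=\al$ if $\Psi<0$.
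\end{definition}

The continuation of a solution after any history is a solution. Unless we say otherwise, its variables are evaluated at the initial history, which we call the root.

\begin{lemma}\label{lem:sol}
Every sequential equilibrium generates a solution. Every solution with $s,n>0$ at the root is generated by a sequential equilibrium with the corresponding priors.
\end{lemma}

\begin{proof}
Equations~\eqref{eq:bayes} are Bayes' rule. They give
\[
(1+n)p=q(1+n_{\Ac}),\quad (1+n)(1-p)=(1-q)(1+n_{\No}),\quad (1+s)(1-da)=1+s_{\Ac}.
\]
Hence the first term of $F$ is the scaled payoff from compliance, and $\Delta$ is the scaled gain from violation, $(1+n)\{g-p(G+\delta dV_{\Ac})\}$. The numbers $B_{\Ac}$ and $B_{\No}$ are the inspector's scaled payoffs with and without an audit. The remaining conditions express sequential rationality. Where $n=0$, take $x$ to be any optimal rate.

Conversely, let the players use the public strategies given by $v/s$ and $x$. Where $s=0$, let the firm follow the sign of $\Delta$. Each player's value is a bounded solution of its Bellman equation, so these strategies are sequentially rational. The Bayesian beliefs are consistent because every history has positive probability.
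\end{proof}

If $v>0$, then $\Delta\geq0$, and whenever $\Delta\geq0$,
\begin{equation}\label{eq:QV}
F=g(1+n)-G(q+y)+\delta(1-d)qF_{\Ac}+\delta(1-q)F_{\No}.
\end{equation}

\subsection{Bounds on the two values}

To establish each bound in this subsection, we check that it holds at a history if it holds at both successors. This suffices. The same calculation turns an error of at most $E$ at the successors into an error of at most $\delta E$, so the supremum of the error over all histories, being finite, is zero. For the firm, the error is measured in $F/(1+n)$.

Define
\[
F^*(n)=\Vb(q)+n\Vb(\al),\qquad
y^*(n)=\pi\Bigl\{n+\frac{(1-\delta)\Vb(q)}{g}\Bigr\}.
\]

\begin{lemma}\label{lem:firm}
In every solution, $0\leq F\leq F^*(n)$ and
\begin{equation}\label{eq:Delta}
\Delta\geq\frac g\pi\{y^*(n)-y\},
\end{equation}
with equality if $F_{\Ac}=F^*(n_{\Ac})$. In particular, $\Psi<0$ implies $v=s$.
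\end{lemma}

\begin{proof}
The lower bound follows from \eqref{eq:values}. With $F^*$ at both successors, compliance gives $\delta F^*(n)$. Violation gives the right side of \eqref{eq:QV}, which equals
\begin{equation}\label{eq:Fx}
F^*(n)-\frac g\pi(y-\al n).
\end{equation}
Both are at most $F^*(n)$. Substituting $qF_{\Ac}\leq q\Vb(q)+y\Vb(\al)$ in $\Delta$ gives \eqref{eq:Delta}. If $\Psi<0$, then $y=\al n<y^*(n)$, so $\Delta>0$.
\end{proof}

Following \citet{L26}, consider an inspector who knows that the strategic firm always violates. Its scaled value solves
\[
U^\circ(s)=\max_{x\in[\al,\ah]}\bigl\{-xc(1+s)+(xR-\ell)s+\delta xU^\circ((1-d)s)+\delta(1-x)U^\circ(s)\bigr\}.
\]
Each plan has a payoff that is affine in $s$, with slope equal to its payoff against a violator. Thus the slopes of $U^\circ$, by which we mean its difference quotients, lie in $[w(\al),w(\ah)]$. Permanent low effort gives $U_L(s)=-\al c/(1-\delta)+w(\al)s$. With $U_L$ at both successors, $\Psi=Tv-c(1+s)$, where
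\[
T=R-\delta dw(\al)=c+\frac{(1-\delta)(R-c)+\delta d\ell}{1-\delta+\delta d\al}>c.
\]
Put $s^\circ=c/(T-c)$. Then $U_L$ solves the Bellman equation on $[0,s^\circ]$, so $U^\circ=U_L$ there. The identity
\begin{equation}\label{eq:UL}
(1-\delta)U_L(s)=-\ell s+\al\{Ts-c(1+s)\}
\end{equation}
shows that $L(s)\equiv\min\{U_L(s),-\ell s/(1-\delta)\}$ also equals $U_L$ on $[0,s^\circ]$. The slopes of $L$ lie in $[w(0),w(\al)]$.

Finally, define
\[
\psi_-=-\frac{\ell}{d(1-\delta)},\qquad \psi_+=\frac{R-\ell}{d}-c.
\]
Then $\Rh=R-\delta d\psi_+$. Condition~\eqref{eq:C2} gives
\begin{equation}\label{eq:psi}
\psi_+-\{R-\ell-c+\delta(1-d)\psi_+\}=\frac{1-d}{d}(\Rh-\ell)\geq0,
\end{equation}
which says that $w(1)\leq\psi_+$. Since $w(0)\geq\psi_-$, all slopes of $U^\circ$ and $L$ lie in $[\psi_-,\psi_+]$.

\begin{lemma}\label{lem:insp}
In every solution, $L(s)\leq U\leq U^\circ(s)$. There is also a constant $\theta<1$ such that $(1-\delta)U\geq-\theta c(1+s)$ in every solution.
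\end{lemma}

\begin{proof}
If $v=s$, the upper bound follows from the Bellman equation. If $v<s$, then $\Psi\geq0$ by Lemma~\ref{lem:firm}, so
\[
U\leq-\ah c(1+s)+(\ah R-\ell)v+\delta\ah U^\circ(s-dv)+\delta(1-\ah)U^\circ(s).
\]
The right side has slope at least $\ah\Rh-\ell>0$ in $v$, and at $v=s$ it is at most $U^\circ(s)$.

For the lower bound, $\Psi\geq0$ gives $U\geq B_{\No}\geq-\ell s+\delta L(s)\geq L(s)$. If $\Psi<0$, then $v=s$ and $x=\al$. Using $L((1-d)s)\geq L(s)-dsw(\al)$ and \eqref{eq:UL}, we obtain $U\geq\delta L(s)+(1-\delta)U_L(s)\geq L(s)$.

By \eqref{eq:C2}, there is $\theta\in(\al,\ah)$ with $\theta\Rh\geq\ell$. Put $k=-\theta c/(1-\delta)$. Since
\[
(1-\delta)w(\theta)=-\theta c+\theta\{R-\delta dw(\theta)\}-\ell\geq-\theta c,
\]
we have $k\leq w(\theta)\leq\psi_+$. With the bound $k(1+s)$ at both successors,
\[
U\geq B_{\No}+\theta\Psi\geq k(1+s)+v\{\theta(R-\delta dk)-\ell\}\geq k(1+s).\qedhere
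\]
\end{proof}

\begin{lemma}\label{lem:regimes}
Every solution has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $s\leq s^\circ$, then $U=U^\circ(s)=L(s)$ and $v=s$. If $s<s^\circ$, then also $x=\al$ and $F=F^*(n)$. If $s=s^\circ$, then $\Psi=0$.
\item If $s>s^\circ$, then $\Psi\geq0$, and $v=s$ implies $x=\ah$. If $x<\ah$, then $\Psi=0$ and $\Delta\leq0$. In all cases $n_{\No}\leq n\leq n_{\Ac}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds on $U$ coincide on $[0,s^\circ]$. Hence $\Psi=Tv-c(1+s)$, which is negative unless $v=s=s^\circ$. Lemma~\ref{lem:firm} gives $v=s$. If $s<s^\circ$, effort is low and $\Delta>0$ at every later history, so $F=F^*(n)$.

(b) If $v=s$, then
\[
\Psi\geq Rs-c(1+s)+\delta L((1-d)s)-\delta U^\circ(s).
\]
The right side vanishes at $s^\circ$ and is strictly increasing by \eqref{eq:C3}. Thus $v=s$ implies $\Psi>0$. By Lemma~\ref{lem:firm}, $\Psi<0$ is then impossible. If $x<\ah$, it follows that $\Psi=0$, $v<s$, and $\Delta\leq0$. Finally, either $y=\ah n$ or, by \eqref{eq:Delta}, $y\geq y^*(n)$. In both cases $y\geq qn$.
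\end{proof}

\section{Comparison and uniqueness}\label{sec:unique}

We now compare two solutions $e$ and $e'$, which may come from different equilibria and different priors. For any variable $z$, write $\D z=z-z'$. Define
\[
\varphi_-=\frac{g-G}{d}<0,\qquad \varphi_+=\frac{g}{d(1-\delta)},
\]
so that $\Gh=G+\delta d\varphi_-$, and let
\[
\Gamma_F(t)=\min\{\varphi_-t,\varphi_+t\},\qquad \Gamma_I(t)=\min\{\psi_-t,\psi_+t\}.
\]
The two statements to be proved are
\begin{align}
s<s'\quad&\Longrightarrow\quad \D F\geq\Gamma_F(\D n),\tag{F}\label{eq:F}\\
n<n'\quad&\Longrightarrow\quad \D U\geq\Gamma_I(\D s).\tag{I}\label{eq:I}
\end{align}
We call two solutions \emph{comparable} if both statements hold for them in both orders.

Some cases follow from the preceding section. If $s<s^\circ$, then $\D F\geq\Vb(\al)\D n$, so \eqref{eq:F} holds. If $s\leq s^\circ$, then $\D U\geq U^\circ(s)-U^\circ(s')$, and if $s'\leq s^\circ$, then $\D U\geq L(s)-L(s')$. Thus \eqref{eq:I} holds whenever $\min\{s,s'\}\leq s^\circ$. We call these the \emph{initial cases}.

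\subsection{Passing the inequalities back one period}

We have $\D\Delta=g\D n-G\D y-\delta dq\D F_{\Ac}$. If the two $\Ac$-successors are comparable, \eqref{eq:F} therefore gives
\begin{equation}\label{eq:key}
\begin{aligned}
\D\Delta&\leq g\D n-\Gh\D y&&\text{if }\D s_{\Ac}<0\text{ and }\D y\geq0,\\
\D\Delta&\geq g\D n-\Gh\D y&&\text{if }\D s_{\Ac}>0\text{ and }\D y\leq0.
\end{aligned}
\end{equation}
The first lemma uses these comparisons of the firm's incentives to compare the inspector's values.

\begin{lemma}\label{lem:Istep}
Let $s,s'>s^\circ$, $v,v'>0$, and $n<n'$. Suppose that the $\Ac$-successors are comparable. Let $E\geq0$ be such that $\D U_{\No}\geq\Gamma_I(\D s)-E$ if $n_{\No}<n'_{\No}$. Then $\D U\geq\Gamma_I(\D s)-\delta E$.
\end{lemma}

\begin{proof}
Both $\Delta$ and $\Delta'$ are nonnegative. By \eqref{eq:key} and \eqref{eq:C1}, the inequalities $\D y\leq\ah\D n$ and $\D s_{\Ac}>0$ together give $\Delta>\Delta'$, and hence $v=s$. Similarly, $\D y\geq0$ and $\D s_{\Ac}<0$ give $\Delta'>\Delta$, and hence $v'=s'$. Let $t_-\leq t_+$ be the numbers $\D s$ and $\D s/d$ in increasing order. Since $\D s_{\Ac}=\D s-d\D v$, we have shown that
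\begin{align}
\D y\leq\ah\D n\ &\Longrightarrow\ \D s_{\Ac}\leq0\text{ or }v=s\ \Longrightarrow\ \D v\geq t_-,\label{eq:more}\\
\D y\geq0\ &\Longrightarrow\ \D s_{\Ac}\geq0\text{ or }v'=s'\ \Longrightarrow\ \D v\leq t_+.\label{eq:less}
\end{align}

Next define
\[
b_{\No}(t)=-\ell t+\delta\Gamma_I(\D s),\qquad
b_{\Ac}(t)=-c\D s+(R-\ell)t+\delta\Gamma_I(\D s-dt).
\]
The hypotheses give $\D B_{\Ac}\geq b_{\Ac}(\D v)$ if $\D y<0$, and $\D B_{\No}\geq b_{\No}(\D v)-\delta E$ if $\D y>\D n$. The function $b_{\No}$ is decreasing. The slopes of $b_{\Ac}$ are at least $\Rh-\ell$, so \eqref{eq:C2} makes both $b_{\Ac}$ and $\ah b_{\Ac}+(1-\ah)b_{\No}$ increasing. For $\kappa\in\{1,1/d\}$, the increasing or constant maps
\[
\psi\mapsto-\kappa\ell+\delta\psi,\qquad
\psi\mapsto-c+\kappa(R-\ell)+\delta(1-d\kappa)\psi
\]
send $[\psi_-,\psi_+]$ into itself. For the first, use the definition of $\psi_-$ and $\psi_+\geq-\ell/(1-\delta)$. The second equals $\psi_+$ when $\kappa=1/d$; when $\kappa=1$, use \eqref{eq:psi} and $R>c$. Consequently $b_{\No}$ and $b_{\Ac}$ are both at least $\Gamma_I(\D s)$ at $t_-$ and at $t_+$.

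Since $\Psi,\Psi'\geq0$, we have $\D U=\ah\D B_{\Ac}+(1-\ah)\D B_{\No}$. Moreover, $\D U\geq\D B_{\Ac}$ if $x<\ah$, because then $U=B_{\Ac}$ and $U'\leq B'_{\Ac}$. Likewise $\D U\geq\D B_{\No}$ if $x'<\ah$.

Suppose that $\D y<0$ and $\D v\geq t_-$. If $x<\ah$, then $\D U\geq b_{\Ac}(t_-)$. If $x=\ah$, then $\D y\geq\ah\D n$, so either $\D y>\D n$ or $\ah=1$. In both cases $\D U\geq\ah b_{\Ac}(t_-)+(1-\ah)b_{\No}(t_-)-\delta E$.

Otherwise $\D y\geq0$ or $\D v<t_-$. By \eqref{eq:more} and \eqref{eq:less}, either alternative gives $\D y>\ah\D n$ and $\D v\leq t_+$. The first inequality implies $x'<\ah$ and $\D y>\D n$. Hence $\D U\geq b_{\No}(t_+)-\delta E$.
\end{proof}

In the other direction, the inspector's inequality orders audit rates.

\begin{lemma}\label{lem:Y}
Let $s^\circ\leq s<s'$ and $v,v'>0$. Suppose that the $\Ac$-successors are comparable and that the $\No$-successors satisfy \eqref{eq:I}. Then $\D y\leq\max\{0,\D n\}$.
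\end{lemma}

\begin{proof}
Suppose that $\D y>\max\{0,\D n\}$. Then $x'<x$, since $x\leq x'$ would give $\D y\leq x'\D n$. By Lemma~\ref{lem:regimes}, $\Psi'=0\leq\Psi$ and $\Delta'\leq0\leq\Delta$. Because $\Gh>g$, \eqref{eq:key} excludes $\D s_{\Ac}<0$. Thus $\D s_{\Ac}\geq0$, that is, $\D v\leq\D s/d$.

Now $n'_{\Ac}<n_{\Ac}$ and $n_{\No}<n'_{\No}$. Applying \eqref{eq:I} to each pair gives $\D U_{\Ac}\leq\psi_+\D s_{\Ac}$ and $\D U_{\No}\geq\psi_+\D s$. Therefore
\[
\D\Psi\leq-c\D s+\Rh\D v\leq(\Rh/d-c)\D s<0,
\]
since $R>c$ implies $\Rh>dc$. This contradicts $\D\Psi\geq0$.
\end{proof}

\begin{lemma}\label{lem:Fstep}
Let $s^\circ\leq s<s'$. If, for every $j\geq0$, the continuations after $j$ missed audits satisfy the hypotheses of Lemma~\ref{lem:Y}, then $\D F\geq\Gamma_F(\D n)$.
\end{lemma}

\begin{proof}
If $s>s^\circ$, let $\Gamma=\Gamma_F$. If $s=s^\circ$, let
\[
\Gamma(t)=\min\Bigl\{\varphi^\circ t,\frac{gt}{1-\delta}\Bigr\},\qquad
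\varphi^\circ=g-G+\delta(1-d)\Vb(\al).
\]
Since $\varphi_-\leq\varphi^\circ\leq g/(1-\delta)\leq\varphi_+$, we have $\Gamma\geq\Gamma_F$ in both cases. Let $E_j$ be $(1-q)^j$ times the positive part of $\Gamma(\D n)-\D F$ after $j$ missed audits. The sequence is bounded because $(1-q)(1+n_{\No})\leq1+n$. It suffices to prove $E_0\leq\delta E_1$, since the same argument at later dates then gives $E_0\leq\delta^jE_j\to0$.

By \eqref{eq:QV}, $\D F\geq X-\delta E_1$, where
\[
X=g\D n-G\D y+\delta(1-d)q\D F_{\Ac}+\delta\Gamma(\D n-\D y).
\]
We show that $X\geq\Gamma(\D n)$, using $\D y\leq\max\{0,\D n\}$ from Lemma~\ref{lem:Y}.

\emph{Case 1: $s>s^\circ$ and $\Delta=0$.} Then $\D\Delta\leq0$, so $\delta dq\D F_{\Ac}\geq g\D n-G\D y$ and
\[
X\geq(g\D n-G\D y)/d+\delta\Gamma_F(\D n-\D y).
\]
The right side has slope at most $-\Gh/d<0$ in $\D y$. At $\D y=\max\{0,\D n\}$ it equals $\Gamma_F(\D n)$.

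\emph{Case 2: $s>s^\circ$ and $\Delta>0$.} Then $v=s$ and $x=\ah$, so $\D y\geq\ah\D n$. Hence $\D y=\xi\D n$ for some $\xi\in[0,1]$. If $d<1$, then $s_{\Ac}<s'_{\Ac}$ and $q\D F_{\Ac}\geq\Gamma_F(\D y)$. If $d=1$, that term is absent. Thus
\[
X\geq(g-G\xi)\D n+\delta(1-d\xi)\Gamma_F(\D n).
\]
The map $\varphi\mapsto g-G\xi+\delta(1-d\xi)\varphi$ is $g+\delta\varphi$ at $\xi=0$ and $d\varphi_-+\delta(1-d)\varphi$ at $\xi=1$. Both preserve $[\varphi_-,\varphi_+]$, and the map is affine in $\xi$. Therefore $X\geq\Gamma_F(\D n)$.

\emph{Case 3: $s=s^\circ$.} Then $s_{\Ac}<s^\circ$, so $q\D F_{\Ac}\geq\Vb(\al)\D y$ and
\[
X\geq g\D n+(\varphi^\circ-g)\D y+\delta\Gamma(\D n-\D y).
\]
The right side has slope at most $(1-\delta)\varphi^\circ-g\leq0$ in $\D y$. At $\D y=\max\{0,\D n\}$ it equals $\Gamma(\D n)$.
\end{proof}

\subsection{Induction on the compliance belief}

These lemmas would yield an induction on $s$ if every clean audit lowered $s$ by a fixed amount. That property must itself be proved. With $\theta$ from Lemma~\ref{lem:insp}, fix $\varepsilon\in(0,ds^\circ]$ such that
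\begin{equation}\label{eq:eps}
(R/d+2|\psi_-|)\varepsilon\leq(1-\theta)c.
\end{equation}
Call a history \emph{stalled} if $s>s^\circ$ and $dv<\varepsilon$. At such a history, an audit is so unlikely to produce a finding that it must be rewarded through the continuation value.

\begin{lemma}\label{lem:stall}
At a stalled history, $n_{\No}\leq n-y^*(0)$ and
\begin{equation}\label{eq:stall}
U_{\Ac}\geq\max\{U,U_{\No}\}+2|\psi_-|\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Since $v<s$, \eqref{eq:Delta} gives $y\geq y^*(n)\geq qn+y^*(0)$. The first claim follows from $n-n_{\No}=(y-qn)/(1-q)$. From $\Psi\geq0$ we obtain $\delta(U_{\Ac}-U_{\No})\geq c-Rv$ and $U\leq B_{\Ac}$. The latter inequality and Lemma~\ref{lem:insp} give
\[
\delta(U_{\Ac}-U)\geq(1-\delta)U+c(1+s)-Rv\geq(1-\theta)c-Rv.
\]
Now apply \eqref{eq:eps}.
\end{proof}

\begin{theorem}\label{thm:comp}
Under Assumptions~\ref{ass:base} and~\ref{ass:rel}, no solution has a stalled history, and any two solutions satisfy \eqref{eq:F}, \eqref{eq:I}, and
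\begin{equation}
s<s'\quad\Longrightarrow\quad\D y\leq\max\{0,\D n\}.\tag{Y}\label{eq:Y}
\end{equation}
\end{theorem}

\begin{proof}
Consider the hypothesis that the solutions with $s\leq S$ have no stalled history and are pairwise comparable. The initial cases establish it for $S=s^\circ$. We assume it for some $S\geq s^\circ$ and prove it for $S+\varepsilon$. All solutions below have $s\leq S+\varepsilon$. If the root of such a solution is not stalled, then $s_{\Ac}\leq S$. Call the solution \emph{regular} if none of the histories $\No^j$, $j\geq0$, is stalled.

\emph{Step 1: \eqref{eq:I} holds when $e$ is regular and $e'$ is arbitrary.} Let $\mathcal P$ be the set of such pairs with $n<n'$. Call $\Gamma_I(\D s)-\D U$ the shortfall of a pair, and let $E$ be the supremum of its positive part over $\mathcal P$. It is finite by Lemma~\ref{lem:insp}. By the initial cases, a positive shortfall requires $s,s'>s^\circ$.

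Suppose that the root of $e'$ is not stalled. The $\Ac$-successors are comparable by the induction hypothesis, and the $\No$-successors form a pair in $\mathcal P$ if $n_{\No}<n'_{\No}$. By Lemma~\ref{lem:Istep}, the shortfall is at most $\delta E$.

Suppose that the root of $e'$ is stalled. We keep $e$ fixed and advance only $e'$. The pair $(e,e'_{\Ac})$ lies in $\mathcal P$, because $n<n'\leq n'_{\Ac}$. Since $s-s'_{\Ac}=\D s+dv'$,
\[
U-U'_{\Ac}\geq\Gamma_I(\D s+dv')-E\geq\Gamma_I(\D s)-|\psi_-|\varepsilon-E.
\]
By \eqref{eq:stall}, the shortfall of $(e,e')$ is at most $E-|\psi_-|\varepsilon$. We conclude that $E\leq\max\{\delta E,E-|\psi_-|\varepsilon\}$, so $E=0$.

\emph{Step 2: every solution is regular.} Let $s>s^\circ$. Along a run of missed audits, $n$ never increases, and it falls by at least $y^*(0)>0$ after each stalled history. If the run contains a stalled history, it therefore contains a last one. There the $\No$-successor is regular and $n_{\No}<n_{\Ac}$. Step 1, applied to the two successors of this history, gives
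\[
U_{\No}-U_{\Ac}\geq\Gamma_I(dv)\geq-|\psi_-|\varepsilon,
\]
contrary to \eqref{eq:stall}. Hence no history is stalled, and Step 1 proves \eqref{eq:I} for all pairs.

\emph{Step 3: \eqref{eq:F} holds.} If $s<s^\circ$, this is an initial case. If $s^\circ\leq s<s'$, then after any number of missed audits we have $v,v'>0$, the $\Ac$-successors are comparable, and the $\No$-successors satisfy \eqref{eq:I}. Lemma~\ref{lem:Fstep} applies.

Since $\varepsilon$ does not depend on $S$, the induction covers all solutions. Finally, \eqref{eq:Y} follows from Lemma~\ref{lem:Y} if $s\geq s^\circ$, and from $x=\al\leq x'$ if $s<s^\circ$.
\end{proof}

\subsection{Uniqueness of payoffs and behavior}

Theorem~\ref{thm:comp} orders all equilibria at one belief relative to all equilibria at another. Multiplicity can therefore occur only at jumps, and there is room for only countably many of them.

\begin{theorem}\label{thm:unique}
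Maintain Assumptions~\ref{ass:base} and~\ref{ass:rel}. There are countable sets $\Lambda,M\subset(0,1)$ and functions $V^*,W^*,\sigma^*,x^*$ with the following property. For every prior and every sequential equilibrium, at each history with $\lambda\in(0,1)\setminus\Lambda$ and $\mu\in(0,1)\setminus M$,
\[
(V,W,\sigma,x)=(V^*,W^*,\sigma^*,x^*)(\lambda,\mu).
\]
In particular, equilibrium payoffs are unique for almost every prior.
\end{theorem}

\begin{proof}
We first show that, for $n$ outside a countable set $\mathcal N_0$, the conclusion of \eqref{eq:I} also holds when $n=n'$. That conclusion fails on an open set of pairs $((s,U),(s',U'))$. Write this set as a countable union of products $O\times O'$ of open subsets of the plane. Suppose that one product contains a pair of solutions with common odds $n_1$ and another pair with common odds $n_2>n_1$. The first member of the first pair and the second member of the second pair then contradict \eqref{eq:I}. Each product therefore accounts for at most one exceptional value of $n$.

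The same argument extends \eqref{eq:F} and \eqref{eq:Y} to $s=s'$ outside a countable set $\mathcal S$. Using the inequalities in both orders, two solutions with the same $s\notin\mathcal S$ and the same $n\notin\mathcal N_0$ have the same $F$, $y$, and $U$.

To determine $v$, enlarge $\mathcal N_0$ to a countable set $\mathcal N$. Add every number $qn_1+(1-q)n_2$ with $n_1,n_2\in\mathcal N_0$, every $n$ with $\ah n/q\in\mathcal N_0$, and, if $\ah<1$, every $n$ with $(1-\ah)n/(1-q)\in\mathcal N_0$. Take two solutions with the same $s\notin\mathcal S$ and the same positive $n\notin\mathcal N$. They share $x$, $n_{\Ac}$, and $n_{\No}$. Suppose that $\D v>0$, which requires $s>s^\circ$. Then
\[
n_{\Ac}\notin\mathcal N_0\ \Longrightarrow\ \D B_{\Ac}\geq(\Rh-\ell)\D v>0,\qquad
n_{\No}\notin\mathcal N_0\ \Longrightarrow\ \D B_{\No}=-\ell\D v<0.
\]
If $x<\ah$, then $\D B_{\Ac}=\D B_{\No}=\D U=0$. Both successor odds must lie in $\mathcal N_0$, contrary to $n\notin\mathcal N$. If $x=\ah$, the first implication applies, and so does the second unless $\ah=1$. Hence $\D U\geq(\ah\Rh-\ell)\D v>0$, again a contradiction. Let $\Lambda$ and $M$ be the interior beliefs corresponding to $\mathcal S$ and $\mathcal N$.
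\end{proof}

The exceptional set cannot be removed. At $s=s^\circ$ the inspector is indifferent, and Section~\ref{sec:multiple} exhibits a continuum of equilibria there. Nor does the theorem prevent play from reaching an exceptional belief. All equilibria from a nonexceptional prior agree until beliefs first become exceptional or degenerate, and any later differences leave both initial payoffs unchanged.

\section{The boundary of the capacity trap}\label{sec:regions}

We say that a history is \emph{in the trap} if $\sigma=1$ and $x=\ah$. Define
\[
\lambda^\circ=\frac1{1+s^\circ}=1-\frac cT,\qquad
n^*=\frac{\pi(1-\delta)\Vb(q)}{g(\ah-\pi)},\qquad
\underline a=\frac{c}{R+\delta\ell/(1-\delta)}.
\]
The number $n^*$ solves $y^*(n)=\ah n$. The next result has no countable exceptional set.

\begin{theorem}\label{thm:regions}
Maintain Assumptions~\ref{ass:base} and~\ref{ass:rel}. There is a nondecreasing function $\overline\mu$ on $(0,\lambda^\circ)$ such that the following statements hold at every history of every sequential equilibrium.
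\begin{enumerate}[label=(\alph*)]
\item If $\lambda>\lambda^\circ$, the strategic firm violates and the functioning inspector uses low effort until the game ends.
\item If $\lambda<\lambda^\circ$ and $\mu>\overline\mu(\lambda)$, the history is in the trap. If $\lambda<\lambda^\circ$ and $\mu<\overline\mu(\lambda)$, then $0<\sigma<1$ and $x>\pi$. The boundary satisfies
\[
\frac{\ah-p^*}{\ah-q}\leq\overline\mu(\lambda)\leq\frac1{1+n^*}.
\]
The upper bound is attained if $(1-d)s<s^\circ$, and hence always if $d=1$.
\item If $\lambda<\lambda^\circ$, a missed audit in the trap leads to a history in the trap. Outside the trap, it gives
\begin{equation}\label{eq:drift}
n_{\No}\leq\frac{n-y^*(n)}{1-q}\leq n-y^*(0).
\end{equation}
\item If $\lambda\leq\lambda^\circ$, then $a\geq\underline a$. Consequently $\lambda>\lambda^\circ$ after any history containing $k$ clean audits, provided $(1-d\underline a)^k<\lambda_0/\lambda^\circ$.
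\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:regimes}(a). For $s>s^\circ$, a history is in the trap exactly when $v=s$. Suppose that $e'$ is in the trap, with $s'>s^\circ$, and that $e$ has $s\geq s'$ and $n<n'$. Then $\D y\leq\ah\D n$. By Theorem~\ref{thm:comp} we may use \eqref{eq:more}, so either $v=s$ or $s_{\Ac}\leq s'_{\Ac}=(1-d)s'\leq(1-d)s$. The second alternative also forces $v=s$.

Let $\overline n(s)$ be the supremum of the odds $n$ at which some solution with this $s$ is in the trap. The preceding paragraph shows that every solution with $n<\overline n(s)$ is in the trap and that $\overline n$ is nondecreasing. Put $\overline\mu=1/(1+\overline n)$. If $n>\overline n(s)$, then $v<s$. Theorem~\ref{thm:comp} gives $v>0$, and \eqref{eq:Delta} gives $y\geq y^*(n)>\pi n$.

If $n<n^*$, then $\Delta>0$ by \eqref{eq:Delta}, so $\overline n\geq n^*$. In the trap, $\Delta\geq0$ and $F_{\Ac}\geq0$ give $\mu q+(1-\mu)\ah\leq p^*$. These are the two bounds. If $(1-d)s<s^\circ$, then \eqref{eq:Delta} is an equality in the trap, so $n\leq n^*$. This proves (b).

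In the trap, $n\leq\overline n(s)$ and $\ah>q$ imply $n_{\No}<\overline n(s)$. Outside it, $y\geq y^*(n)$ and $\pi\geq q$ give \eqref{eq:drift}. This proves (c).

For (d), if $v=s\geq s^\circ$, then $a\geq c/T\geq\underline a$. If $v<s$, then $n_{\No}<n_{\Ac}$, and \eqref{eq:I} gives $U_{\Ac}-U_{\No}\leq\ell v/(1-\delta)$. Thus
\[
0\leq\Psi\leq-c(1+s)+\{R+\delta\ell/(1-\delta)\}v,
\]
so $a=v/(1+s)\geq\underline a$. A clean audit divides $\lambda$ by $1-da$, and a missed audit leaves it unchanged.
\end{proof}

The cutoff $\lambda^\circ$ appears in \citet{L26} as the threshold of an auxiliary decision problem. Under our assumptions it is also the threshold for effort in the game, whatever the capacity belief.

\begin{example}\label{ex:cal}
Lukyanov illustrates his patient-player theorem with
\[
(g,f,c,r,\ell,d,q,\al,\ah)=(1,4,0.3,1,1,0.9,0.02,0.2,0.8).
\]
Both assumptions hold for every $\delta\leq0.92$. At $\delta=0.9$, we have $\lambda^\circ\approx0.924$, $n^*\approx0.275$, and $y^*(n)\approx0.2079(n+0.7831)$. The whole trap boundary lies between $\mu=0.740$ and $\mu=0.785$. Start from $\mu_0=0.5$ and any $\lambda_0<\lambda^\circ$. Unless the trap is reached sooner, \eqref{eq:drift} bounds the odds after successive missed audits by $0.643$, $0.353$, and $0.120$. Three missed audits therefore suffice, and entry has probability at least $0.5(0.98)^3>0.47$. At $\lambda_0=0.05$, the dominance argument in that paper requires $575$ missed audits and guarantees a probability of $4.51\times10^{-6}$.
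\end{example}

\section{Multiplicity under unreliable enforcement}\label{sec:multiple}

Condition~\eqref{eq:C2} makes additional violations attractive to an inspector who uses high effort. When they are harmful instead, expectations can confirm themselves. If a missed audit leads close to the trap, the inspector is eager to audit, and fewer violations are needed to make it indifferent. A clean audit then does less for the firm's reputation, so more auditing is needed to make the firm indifferent. More auditing makes a missed audit more damaging, as was expected.

\begin{theorem}\label{thm:mult}
Maintain only Assumption~\ref{ass:base}, and suppose that $0<\ell-\ah T<T/\delta$. On a nonempty open set of priors there are two sequential equilibria that differ in both the initial violation probability and the initial audit probability. If $T\neq\ell$, they give the functioning inspector different payoffs.
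\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sol}, it suffices to construct solutions. Write $\gamma=\ell-\ah T$.

\emph{Step 1: play after a clean audit.} For $s\leq s^\circ$, setting $v=s$ and $x=\al$ at every history gives a solution with $U=U_L(s)$ and $F=F^*(n)$. Call it the lax solution. At $s=s^\circ$ it has $\Psi=0$, so we may replace the initial rate by any $x\in[\al,\pi]$. This preserves $\Delta>0$ and $U$, and it lowers $F$ continuously according to \eqref{eq:Fx}.

Now let $s>s^\circ$ and $v^\circ=(s-s^\circ)/d$. We have two ways to make the firm indifferent, both with $U_{\Ac}=U_L(s_{\Ac})$. If $v\geq v^\circ$ and $y=y^*(n)$, use the lax solution after $\Ac$. If $v=v^\circ$ and $y$ is slightly above $y^*(n)$, use a modified lax solution that lowers $F_{\Ac}$ until $\Delta=0$.

\emph{Step 2: the trap.} Put
\[
P(s)=Ts-c(1+s),\qquad \zeta=\frac{\ah-\al}{1-\delta+\delta\ah},
\]
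and note that $\delta\zeta<1$. Suppose that $v^\circ<s$ and $n\leq n^*$. Set $v=s$ and $x=\ah$ until the first clean audit, and use the lax solution afterwards. Missed audits lower $n$, so $\Delta\geq0$ throughout. Solving \eqref{eq:values} gives $U=U_L(s)+\zeta P(s)$ and $\Psi=(1-\delta\zeta)P(s)>0$. This is a solution, which we call the trap solution.

Consider any history with $U_{\Ac}=U_L(s_{\Ac})$ and $U_{\No}=U_L(s)+\zeta P(s)+z$. There,
\begin{equation}\label{eq:H}
\Psi=H(s)+T(v-v^\circ)-\delta z,\qquad H(s)=(1-\delta\zeta)P(s)-T(s-v^\circ).
\end{equation}
The function $H$ is affine, strictly increasing, and negative at $s^\circ$. At its zero $s_1>s^\circ$ we have $P(s_1)>0$, and hence $v^\circ<s_1$. Fix $s$ slightly above $s_1$, so that
\begin{equation}\label{eq:window}
0<H(s)<\delta\gamma(s-v^\circ).
\end{equation}

\emph{Step 3: play at the edge of the trap.} Let $n$ equal or slightly exceed $n^*$. At the root take $x=\ah$, so that $n_{\No}<n^*$, and use the trap solution after $\No$. By Step 1, the firm can be made indifferent with any $v=\tilde v\in[v^\circ,s]$ if $n=n^*$, and with $\tilde v=v^\circ$ if $n$ is slightly larger. Equation~\eqref{eq:H} with $z=0$ gives $\Psi>0$. Each choice is therefore a solution. Since $U$ has slope $\ah T-\ell$ in $\tilde v$, its value is
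\[
U=U_L(s)+\zeta P(s)+\gamma(s-\tilde v).
\]

\emph{Step 4: two equilibria.} Let $n_1$ solve $n-y^*(n)=(1-q)n^*$. Since $\ah>q$, we have $n_1>n^*$, and thus $\al n_1<y^*(n_1)<\ah n_1$. Fix $n$ slightly above $n_1$.

For the first solution take $y=y^*(n)$. Then $n_{\No}$ is slightly above $n^*$. After $\No$, use Step 3 with $\tilde v=v^\circ$. By \eqref{eq:H}, the inspector is indifferent when
\[
T(v-v^\circ)=\delta\gamma(s-v^\circ)-H(s).
\]
Condition~\eqref{eq:window} and $\delta\gamma<T$ place this $v$ in $(v^\circ,s)$. Step 1 makes the firm indifferent.

For the second solution take $y=n-(1-q)n^*$, which is slightly above $y^*(n)$, and $v=v^\circ$. Step 1 again makes the firm indifferent. Now $n_{\No}=n^*$. After $\No$, use Step 3 with $\tilde v$ given by $\delta\gamma(s-\tilde v)=H(s)$. This choice is feasible by \eqref{eq:window} and makes the inspector indifferent.

The two solutions differ in $v$ and in $y$, and they exist on an open rectangle of pairs $(s,n)$. In both, $U=B_{\Ac}=-c(1+s)+\delta U_L(s)+(T-\ell)v$.
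\end{proof}

\begin{corollary}\label{cor:sharp}
Fix primitives with $0\leq\al<p^*<\ah\leq1$, $0<q<p^*$, $c<R$, and $\ah R\neq\ell$. For all sufficiently small $\delta>0$, the conclusion of Theorem~\ref{thm:unique} holds if and only if $\ah d(r+\ell)>\ell$.
\end{corollary}

\begin{proof}
As $\delta\to0$, we have $\pi\to p^*$, $\Gh\to G$, $\Rh\to R$, and $T\to R$. If $\ah R>\ell$, both assumptions eventually hold. If $\ah R<\ell$, Theorem~\ref{thm:mult} eventually applies.
\end{proof}

\section{Implications and scope}\label{sec:scope}

Under Assumptions~\ref{ass:base} and~\ref{ass:rel}, Theorem~\ref{thm:comp} gives comparative statics that need no equilibrium selection. At a fixed capacity belief, a higher $\lambda$ weakly raises the strategic firm's payoff and weakly lowers functioning effort. At a fixed compliance belief, a higher $\mu$ weakly raises the functioning inspector's payoff. Such an inspector would not pay for a public message that made its capacity more credible, even if the message took the relationship out of the trap. Uniqueness also justifies computation by truncation. At a nonexceptional prior, the payoffs and initial behavior of any sequence of finite-horizon equilibria converge to those in Theorem~\ref{thm:unique}, since every limit point is an equilibrium.

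The results do not classify all parameter values. Assumption~\ref{ass:rel} is sufficient, and Corollary~\ref{cor:sharp} shows that it gives the right boundary for small discount factors. At larger ones there is a gap between it and the counterexample. If $\ah<1$ or $d<1$ is held fixed, the assumption fails for $\delta$ near one, and we do not know when uniqueness survives there. We also leave aside the case $\al\geq p^*$, in which low effort already deters. Finally, equilibria can differ after reaching exceptional beliefs, so unique private payoffs need not determine a social loss that weights audits and violations differently.

\section{Conclusion}

When high effort is sufficiently reliable in this inspection game, the two reputations determine payoffs and current behavior at almost all beliefs, although the players could condition on much more. The capacity trap is then one of three regions of play, with a boundary common to all equilibria. When a violation harms even a hard-working inspector, fear of the trap can confirm itself, and the same beliefs can support different levels of enforcement however impatient the players are.

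\end{document}
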